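# When a larger battery loses more load: capacity anomalies in energy sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Renewable generators install storage in order to lose less load. We ask whether more storage has this effect once the generators share energy. Our setting is the mechanism of Deulkar and Nair, in which two agents with lossless batteries exchange overflow and rate-capped emergency supply over a line of finite capacity. We show that a unilateral battery expansion never increases its owner's loss of load. We also show that adding the *same amount* of capacity to both batteries never increases the total loss of load rate. When both rate caps are positive, *every other* expansion can increase the total by an arbitrarily large factor, under suitable Markov inputs.

We determine the worst case exactly. If the capacities grow by $\Delta_1,\Delta_2$ to $B_1',B_2'$, the long-run deficit served before the expansion is at most
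$$1+\frac{|\Delta_1-\Delta_2|}{B_1'+B_2'}$$
times the deficit served after it. For positive caps and unequal increments, this constant is best possible. Finally, for three or more fully connected agents that share at a limited rate, and only when a battery is full or empty, we show that every nonzero expansion increases the total loss of load under some Markov input.

## 1 Introduction

A renewable generator can improve its reliability by installing a larger battery, or by sharing energy with another generator. Each remedy is understood on its own. A standalone generator never loses more load with a larger battery. For two generators with given batteries, Deulkar and Nair [4] propose a sharing mechanism and show that more generous sharing reduces the total loss of load rate. In this paper, we ask whether the two remedies are compatible: *under a sharing agreement, is more storage always better?*

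It need not be. In the mechanism of [4], an agent sends its surplus to its partner once its own battery is full. A larger battery delays this overflow, so the energy may be on the wrong side of the line when the partner has a sudden deficit. A larger battery also delays the moment when its owner starts to draw on the partner. The partner may then have no room for a sudden surplus. Together, these two effects can outweigh the extra capacity.

Call an expansion *safe* if it does not increase the total loss of load rate under any input allowed by the model. Our main contribution is to identify the safe expansions and the exact worst case of all the others. For two agents with positive rate caps and a line of finite capacity, we show the following.

- An expansion is safe if and only if both batteries grow by the same absolute amount. In particular, doubling two batteries of different sizes is not safe.
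- The increase in the total loss of load rate is at most the difference between the increments, times the cycling rate of the less frequently cycled battery. This yields the sharp constant in the abstract.
- An agent is never hurt by its own unilateral expansion. However, when both agents expand by different amounts, both can end up worse off.

We also give the exact condition on peak rates under which the anomaly can occur, and an example with independent agents. Lastly, we show that the safety of equal increments is special to two agents.

Section 2 describes the model, and Section 3 proves the monotonicity properties that do hold. Section 4 treats the anomalies. Two examples follow in Section 5, and Section 6 concludes.

### Related literature

The closest work is [4], from which we take the model and the approach of coupling two systems on one sample path. That paper fixes the batteries and varies the rate caps, and its proofs rest on an ordering of the coupled battery levels. This ordering fails when the capacities vary.

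Work on storage sizing often concerns a single battery, possibly with several users [3, 5]. Monotonicity in capacity is elementary for a single greedily operated battery; see [9] for a recent account. Fleets and their marginal reliability values are studied in [10, 13]. For tandem queues, throughput is known to be monotone in the buffer sizes [12].

A separate literature concerns resources that do harm. The best-known storage example is Bélády's anomaly in paging [2], whose severity is unbounded [7]. Related paradoxes involve service rates [14], communication links [1] and power lines [11]. Asking for the exact worst-case ratio of an anomaly follows Graham [8]. We have not found an earlier characterization of safe expansions, or a sharp anomaly bound, for batteries that share energy.

Our proofs use convex functions of the difference between two reflected paths, an idea familiar from the work of Dupuis and Ishii [6] on the Skorokhod problem. Here the two paths live in different domains, and the sharp bound comes from switching among four such functions.

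## 2 Model and Preliminaries

We write $[x]_+=\max(x,0)$ and $[x]_-=\max(-x,0)$. The partner of Agent $i$ is Agent $-i$.

### 2.1 Sharing mechanism

Agent $i\in\{1,2\}$ has net generation $r_i(t)$ and a lossless battery with capacity $B_i>0$ and level $b_i(t)$. An *input path* $r=(r_1,r_2)$ is piecewise constant, with finitely many pieces in each bounded interval. The line has capacity $c\in(0,\infty)$. A *configuration* is a pair of caps $(c_1,c_2)\in[0,c]^2$, where $c_i$ limits the rate at which Agent $i$ drains its battery for its partner. Unless stated otherwise, the configuration is arbitrary but fixed.

The *status* $s_i$ of battery $i$ is empty, intermediate or full, ordered as $E<I<F$. Put
$$o_i=\min(c,[r_i]_+),\qquad h_i=\min(c_i,[r_{-i}]_-).$$
Agent $i$ sends energy to its partner at the rate $e_i$ given in Table 1.

| | $s_{-i}=E$ | $s_{-i}=I$ | $s_{-i}=F$ |
|---|---|---|---|
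| $s_i=E$ | $\min(h_i,[r_i]_+)$ | $0$ | $0$ |
| $s_i=I$ | $h_i$ | $0$ | $0$ |
| $s_i=F$ | $\max(h_i,o_i)$ | $o_i$ | $\min(o_i,[r_{-i}]_-)$ |

*Table 1: The transfer rate $e_i$.*

This is the mechanism of [4], with one boundary convention made explicit. If both batteries are full and one agent's overflow covers the other's deficit, any drop in the latter's level is immediately refilled. The $(F,F)$ entry records the resulting flow.

Let $u_i=e_i-e_{-i}$ be the net export of Agent $i$. Its rate of lost load $\lambda_i$, its rate of wasted energy $w_i$ and its battery level satisfy
$$\lambda_i=\mathbf 1_{\{s_i=E\}}[r_i-u_i]_-,\qquad w_i=\mathbf 1_{\{s_i=F\}}[r_i-u_i]_+,\qquad \dot b_i=r_i-u_i+\lambda_i-w_i. \tag{1}$$
These equations have a continuous, piecewise linear solution (see the appendix), which is unique by Lemma 3 below.

The entries of Table 1 are nondecreasing down each column and nonincreasing along each row. Hence, for fixed $r$,
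$$u_i\text{ is nondecreasing in }s_i\text{ and nonincreasing in }s_{-i}. \tag{2}$$

### 2.2 Performance measures

As in [4], an *admissible input* is a function of a finite, irreducible, continuous-time Markov chain that has:

- a state where both $r_i$ are positive, and a state where both are negative;
- for each $i$, a state where $r_i$ takes its minimum value and $r_{-i}>0$.

Let $\ell_i(t)=\int_0^t\lambda_i$ and $\ell=\ell_1+\ell_2$. Let $V_i(t)=\int_0^t[\dot b_i]_-$ be the cumulative discharge of battery $i$, and let $\bar d$ be the time average of $[r_1]_-+[r_2]_-$. For $B=(B_1,B_2)$, define
$$\mathsf{LLR}_i(B)=\lim_{t\to\infty}\frac{\ell_i(t)}t,\qquad \mathsf{LLR}=\mathsf{LLR}_1+\mathsf{LLR}_2,$$
$$\mathsf S(B)=\bar d-\mathsf{LLR}(B),\qquad \nu_i(B)=\lim_{t\to\infty}\frac{V_i(t)}{B_it}.$$
Thus $\mathsf{LLR}$ is the total *loss of load rate* and $\mathsf S$ is the *served deficit rate*. The *cycling rate* $\nu_i$ counts equivalent full cycles per unit time. For admissible inputs these limits are almost surely constant, because a long stay in a state with both $r_i<0$ empties both batteries and regenerates the system. Both $\mathsf{LLR}$ and $\mathsf S$ are positive.

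Batteries discharge only to serve a deficit, so
$$B_1\nu_1(B)+B_2\nu_2(B)\le \mathsf S(B). \tag{3}$$
To verify this, note that (1) gives $[\dot b_i]_-+\lambda_i=[r_i-u_i]_-$. Choose $i$ with $u_i\ge0$. By Table 1, either $u_i\le[r_i]_+$ or $u_i\le[r_{-i}]_-$. In both cases $[r_i-u_i]_-+[r_{-i}+u_i]_-\le[r_1]_-+[r_2]_-$. Averaging over time gives (3).

## 3 Monotonicity Properties

We compare an *original system* with capacities $B$ to an *enlarged system* with capacities $B'=B+\Delta$, where $\Delta_1,\Delta_2\ge0$. Both see the same input, and primes refer to the enlarged system.

**Theorem 1.** *Suppose both systems start empty. The following hold on every input path, for all $t\ge0$.*

1. *If $\Delta_{-i}=0$, then $\ell_i'(t)\le\ell_i(t)$.*
2. *If $\Delta_1=\Delta_2$, then $\ell'(t)\le\ell(t)+\Delta_1$.*
3. *If $\Delta_1>\Delta_2$, then $\ell'(t)\le\ell(t)+\Delta_1$ under any one of these conditions: $c_2=0$; or $r_2\le c$ at all times; or $r_2\ge-c_1$ at all times.*

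*For admissible inputs, it follows that $\mathsf{LLR}_i(B')\le\mathsf{LLR}_i(B)$ in the first case, and $\mathsf{LLR}(B')\le\mathsf{LLR}(B)$ in the other two.*

The first statement protects the owner of the new capacity, although the owner also lends from it. The second says that equal increments are safe, however different the batteries, caps and inputs may be. The third shows that an anomaly needs a binding limit on both the surpluses and the deficits of the agent that expands less.

To prove the theorem, we allow arbitrary initial levels for now. Put $\delta=b'-b$ and
$$L_i=\int_0^t(\lambda_i'-\lambda_i),\qquad W_i=\int_0^t(w_i'-w_i),\qquad U_i=\int_0^t(u_i'-u_i),\qquad L=L_1+L_2.$$
Then $U_2=-U_1$ and $\dot\delta_i=\dot L_i-\dot W_i-\dot U_i$. All functions of time below are piecewise linear. We ignore the locally finite set of times where one of them has a corner, or where the input or a status changes. Note that
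$$\delta_i\le0\ \Rightarrow\ s_i'\le s_i,\qquad\qquad \delta_i\ge\Delta_i\ \Rightarrow\ s_i'\ge s_i. \tag{4}$$

The next lemma reads off the signs of these derivatives from the position of $\delta$. A small displacement of $\delta$ handles the times when both systems are on the same boundary.

**Lemma 1.** *Fix a time. For all sufficiently small $\epsilon>0$, the point $z=\delta-\epsilon(\dot U_1,\dot U_2)$ has the following properties for $i=1,2$.*

- *(a) If $z_i\ge0$, then $\dot L_i\le0$. If $z_i\le0$, then $\dot L_i\ge0$.*
- *(b) If $z_i\le\Delta_i$, then $\dot W_i\le0$.*
- *(c) If $z_i\le0$ and $z_{-i}\ge\Delta_{-i}$, then $\dot U_i\le0$.*

*Proof.* We prove the contrapositives. If $\dot L_i>0$, then $b_i'=0$, so $\delta_i\le0$. In case of equality, both copies of battery $i$ are empty, and (1) forces $\dot U_i>0$. Either way, $z_i<0$. The same argument with the systems exchanged shows that $\dot L_i<0$ implies $z_i>0$.

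If $\dot W_i>0$, then $b_i'=B_i'$, so $\delta_i\ge\Delta_i$. In case of equality, both copies are full, and (1) forces $\dot U_i<0$. Either way, $z_i>\Delta_i$.

If $\dot U_i>0$, then (2) and (4) give $\delta_i>0$ or $\delta_{-i}<\Delta_{-i}$. This strict inequality persists at $z$. ∎

We now introduce four quantities $Q_0,\dots,Q_3$, each with an associated quadrant.

| Quantity | Derivative | Quadrant |
|---|---|---|
| $Q_0=L$ | $\dot L_1+\dot L_2$ | $K_0=\{z_1\ge0,\ z_2\ge0\}$ |
| $Q_1=L-\delta_1$ | $\dot W_1+\dot U_1+\dot L_2$ | $K_1=\{z_1\le0,\ z_2\ge\Delta_2\}$ |
| $Q_2=L-\delta_2$ | $\dot W_2+\dot U_2+\dot L_1$ | $K_2=\{z_1\ge\Delta_1,\ z_2\le0\}$ |
| $Q_3=L-\delta_1-\delta_2$ | $\dot W_1+\dot W_2$ | $K_3=\{z_1\le\Delta_1,\ z_2\le\Delta_2\}$ |

By Lemma 1,
$$z\in K_k\ \Longrightarrow\ \text{every term of }\dot Q_k\text{ is nonpositive}. \tag{5}$$

Our potentials have the form $P=\max_k(Q_k-a_k)$ for constants $a_k$. Equivalently, $P=L+\phi(\delta)$, where
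$$\phi(x)=\max(-a_0,\ -x_1-a_1,\ -x_2-a_2,\ -x_1-x_2-a_3).$$
Call an index $k$ *active* if its term attains the maximum in $\phi(z)$. For small $\epsilon$, that term also attains the maximum in $\phi(\delta)$. Then $P-Q_k$ is at its minimum value $-a_k$, so
$$\dot P=\dot Q_k\quad\text{for every active }k. \tag{6}$$

We would like to choose the constants so that index $k$ is active only when $z\in K_k$. This is possible for equal increments. For unequal increments we can arrange it for any three of the four indices, which gives four potentials.

**Lemma 2.** *Let $\Delta=(D,0)$ with $D\ge0$, and define*
$$\begin{aligned}
P_0&=\max(Q_0,\ Q_1,\ Q_2-D,\ Q_3), &\quad P_1&=\max(Q_0-D,\ Q_1,\ Q_2-D,\ Q_3),\\
P_2&=\max(Q_0,\ Q_1,\ Q_2,\ Q_3), & P_3&=\max(Q_0-D,\ Q_1-D,\ Q_2-D,\ Q_3).
\end{aligned}$$
*Then:*

- *$\dot P_0>0$ only if $b_2'=0$ and $r_2<-c_1$;*
- *$\dot P_1>0$ only if $b_1=0$ and $c_2>0$;*
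- *$\dot P_2>0$ only if $b_1=B_1$;*
- *$\dot P_3>0$ only if $b_2'=B_2'$ and $r_2>c$.*

*Moreover, $P_0-L_2$ is nonincreasing.*

*Proof.* Comparing the four terms of $P_j$ shows that an index $k\ne j$ is active only if $z\in K_k$. By (5) and (6), $\dot P_j>0$ therefore requires that $j$ be active and $\dot Q_j>0$. We examine these four cases. In each, the inequalities implied by activity hold for both $z$ and $\delta$.

**Case 0.** Here $z_1\ge0$ and $z_1+z_2\ge0$. Thus $\dot L_1\le0$, so $\dot L_2>0$ and $b_2'=0$. If also $b_1'=0$, then $\delta_1,\delta_2\le0$ and hence $\delta=0$. Both systems would then be empty, giving $\dot L_2=0$. So $b_1'>0$, and Table 1 gives $u_1'\ge h_1$. Now $\lambda_2'>0$ forces $r_2<-c_1$.

**Case 1.** Here $z_1\le D$ and $z_2\ge0$. Thus $\dot W_1,\dot L_2\le0$, so $\dot U_1>0$. By (4), $s_2'\ge s_2$, so (2) gives $s_1'>s_1$. Since $\delta_1\le D$, this means $(s_1,s_1')=(E,I)$.

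Suppose that $c_2=0$. If $s_2\ne E$, then changing $s_1$ from $E$ to $I$ does not change $u_1$, so (2) gives the contradiction $\dot U_1\le0$. If $s_2=E$, then $u_1\ge0$, so $u_1'>0$. This forces $s_2'=E$ and $u_1'=h_1\le[r_2]_-$. But then $\dot L_2=-\dot U_1$ and $\dot Q_1\le0$, again a contradiction.

**Case 2.** Here $z_1\ge0$ and $z_2\le0$. Thus $\dot L_1,\dot W_2\le0$, so $\dot U_2>0$. By (4), $s_2'\le s_2$, so (2) gives $s_1'<s_1$. Since $\delta_1\ge0$, this requires $s_1=F$.

**Case 3.** Here $z_1\le D$ and $z_1+z_2\le D$. Thus $\dot W_1\le0$, so $\dot W_2>0$ and $b_2'=B_2'$. If also $b_1'=B_1'$, then $\delta_1\ge D$ and $\delta_2\ge0$, and hence $\delta=(D,0)$. Both systems would then be full, giving $\dot W_2=0$. So $b_1'<B_1'$, and Table 1 gives $u_2'\ge o_2$. Now $w_2'>0$ forces $r_2>c$.

Finally, consider the derivative of $P_0-L_2$. If index $0$ is active, it equals $\dot L_1\le0$. If index $1$ is active, it equals $\dot W_1+\dot U_1\le0$ by (5). If index $2$ or $3$ is active, then $\dot P_0\le0$ and $z_2\le0$, so $\dot L_2\ge0$ by Lemma 1(a). ∎

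*Proof of Theorem 1.* For the first statement, take $i=1$. Since $\delta(0)=0$, Lemma 2 gives $L_1(t)\le P_0(t)-L_2(t)\le0$.

For the second, let $\Delta=(d,d)$ and $P=\max(Q_0,Q_1,Q_2,Q_3+d)$. If index $0$ is active, then $z_1,z_2\ge0$. If index $i\in\{1,2\}$ is active, then $z_i\le0$ and $z_{-i}\ge d$. If index $3$ is active, then $z_1,z_2\le d$. By (5) and (6), $P$ is nonincreasing, so $L(t)\le P(t)\le P(0)=d$.

For the third, first enlarge both batteries by $\Delta_2$, which adds at most $\Delta_2$ to the lost load. Then enlarge battery 1 by $D=\Delta_1-\Delta_2$. Under the three listed conditions, Lemma 2 shows respectively that $P_1$, $P_3$ or $P_0$ is nonincreasing. Each of these starts at zero and is at least $L-D$, so the second step adds at most $D$. ∎

We close this section with a continuity property, which will let us pass from deterministic inputs to Markov inputs.

**Lemma 3.** *Consider two systems with the same capacities $B$ and arbitrary initial levels.*

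- *(a) Under a common input, $|\delta_1|+|\delta_2|$ is nonincreasing.*
- *(b) Suppose their inputs have finite duration and satisfy $|r_i|\le M$. Suppose also that one is obtained from the other by inserting and deleting pieces of total duration $\tau$, not counting idle pieces where $r=(0,0)$. Then each agent's lost loads in the two systems differ by at most $B_1+B_2+5M\tau$.*

*Proof.* Lemma 2 with $D=0$ shows that $L_1+[\delta_1]_-+[\delta_2]_-$ is nonincreasing while the inputs agree. Exchanging the systems and adding proves (a).

For (b), align the inputs by inserting idle pieces, during which a system does not change. On the unmatched pieces one system is idle, so $|\dot L_1|\le M$ and $|\dot\delta_i|\le2M$. The function above thus starts at no more than $B_1+B_2$ and grows by at most $5M\tau$. This bounds $L_1$ from above, and the remaining bounds follow by symmetry. ∎

## 4 Capacity anomalies

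We now turn to unequal increments, labelling the agents so that $D=\Delta_1-\Delta_2>0$. The first result is a converse to the third part of Theorem 1.

**Theorem 2.** *Fix $B\le B'$ with $D>0$, and fix $R_+,R_->0$. There is an admissible input with $r_2\in[-R_-,R_+]$ and $\mathsf{LLR}(B')>\mathsf{LLR}(B)$ if and only if*
$$c_2>0,\qquad R_+>c,\qquad R_->c_1. \tag{7}$$
*When (7) holds, the ratio $\mathsf{LLR}(B')/\mathsf{LLR}(B)$ is unbounded over these inputs.*

The anomaly thus appears as soon as the peaks of Agent 2 exceed the transfer limits, however slightly. The second result determines its worst possible size.

**Theorem 3.** *Fix $B\le B'$ with $D>0$. For every configuration and every admissible input,*
$$\mathsf{LLR}(B')-\mathsf{LLR}(B)\ \le\ D\,\min\{\nu_1(B'),\nu_2(B')\}\ \le\ \frac{D}{B_1'+B_2'}\,\mathsf S(B'). \tag{8}$$
*If $c_2>0$, then, with the supremum taken over admissible inputs,*
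$$\sup\frac{\mathsf S(B)}{\mathsf S(B')}=1+\frac{\Delta_1-\Delta_2}{B_1'+B_2'}. \tag{9}$$

In particular, an expansion always retains more than half of the served deficit, and one half is the best constant valid for all capacities.

### 4.1 Upper bound

*Proof of (8).* The second inequality follows from (3). For the first, Theorem 1 allows us to replace $B$ by $B+(\Delta_2,\Delta_2)$, so we may assume $\Delta=(D,0)$. Start both systems empty. It suffices to prove
$$L(t)\le D\left(1+\frac{V_i'(t)}{B_i'}\right),\qquad i=1,2. \tag{10}$$

**Battery 2.** The potentials of Lemma 2 satisfy $P_3\le P_0\le P_3+D$. Put $\tau_0=0$. Let $\sigma_k$ be the first time after $\tau_{k-1}$ at which $b_2'=B_2'$, and let $\tau_k$ be the first time after $\sigma_k$ at which $b_2'=0$.

On $[\tau_{k-1},\sigma_k]$, the potential $P_3$ is nonincreasing, so $P_0$ stays at or below $P_0(\tau_{k-1})+D$. On $[\sigma_k,\tau_k]$, the potential $P_0$ is itself nonincreasing. If $\tau_N\le t<\tau_{N+1}$, we obtain $L(t)\le P_0(t)\le(N+1)D$. Since $V_2'(t)\ge NB_2'$, this proves (10) for $i=2$.

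**Battery 1.** We have
$$P_2=L+\max(0,-\delta_1)+[\delta_2]_-,\qquad P_1=L+\max(-D,-\delta_1)+[\delta_2]_-.$$
Hence $P_2-P_1=\kappa(\delta_1)$, where $\kappa(x)=\min(D,[x]_+)$.

Consider each excursion of $b_1$ away from zero that reaches $B_1$ by time $t$. Let $p$ be its starting time, and let $q\le t$ be the last time in it at which $b_1=B_1$. The intervals $[p,q]$ are disjoint, and $P_2$ is nonincreasing outside them. Inside each of them $P_1$ is nonincreasing, so
$$P_2(q)-P_2(p)\le\gamma:=\kappa(\delta_1(q))-\kappa(\delta_1(p))\le D.$$
The function $\kappa$ is nondecreasing and 1-Lipschitz. If $\gamma>0$, it follows that
$$b_1'(q)-b_1'(p)=B_1+\delta_1(q)-\delta_1(p)\ \ge\ B_1+\gamma\ \ge\ \frac{B_1'}{D}\,\gamma .$$
The total charge put into the enlarged battery 1 by time $t$ is at most $V_1'(t)+B_1'$. Summing over the intervals with $\gamma>0$ gives $L(t)\le P_2(t)\le D\,(V_1'(t)+B_1')/B_1'$, which is (10) for $i=1$. ∎

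### 4.2 Worst-case inputs

A *pattern* $\Gamma$ is an input of finite duration $|\Gamma|$. By Lemma 3(a) and Brouwer's theorem, some pair of battery levels is restored by one round of $\Gamma$. Let $\mu_i(\Gamma,B)$ be the load that Agent $i$ loses in that round. By Lemma 3(b), its loss in $N$ rounds from any initial levels is within $B_1+B_2$ of $N\mu_i(\Gamma,B)$. In particular, $\mu_i$ is well defined.

**Lemma 4.** *Let $\Gamma$ be a pattern in which each $r_i$ takes both signs. There is a sequence of admissible inputs, with the same minimum and maximum of each $r_i$ as $\Gamma$, along which $\mathsf{LLR}_i(B)\to\mu_i(\Gamma,B)/|\Gamma|$ for every $i$ and $B$. Along this sequence, $\bar d$ converges to the average deficit of $\Gamma$.*

The proof, by Erlang's method of stages, is in the appendix.

*Proof of Theorem 2 and of (9).* The necessity of (7) is the third part of Theorem 1. Assume (7), and put $\alpha=c_1/R_-<1$ and $\beta=c/R_+<1$.

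We build a pattern from *moves* in which only one agent has nonzero net generation. In the move $\mathsf G_i(a)$, Agent $i$ generates $a$ units of energy. In $\mathsf C_i(a)$, it demands $a$ units. Agent 1 generates at rate $c$ and demands at rate $c_2$. Agent 2 generates at rate $R_+$ and demands at rate $R_-$.

Each move acts first on the mover's own battery. As long as the other battery has the necessary room or charge, Table 1 treats any remainder as follows.

- The remainder of $\mathsf G_1$ or $\mathsf C_1$ passes entirely to battery 2.
- A fraction $\alpha$ of the remainder of $\mathsf C_2$ is drawn from battery 1, and the rest is lost.
- A fraction $\beta$ of the remainder of $\mathsf G_2$ is stored in battery 1, and the rest is wasted.

Fix $\eta\in(0,D/2)$ and put $A=D-2\eta$. With exponents denoting repetition, let
$$\mathsf X(a)=\big(\mathsf G_1(a/m)\,\mathsf C_2(a/m)\big)^m,\qquad \mathsf Y(a)=\big(\mathsf C_1(a/m)\,\mathsf G_2(a/m)\big)^m.$$
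Choose $m$ so large that every portion $a/m$ used below is smaller than $\min(\eta,B_2)$. Table 2 defines the pattern $\Gamma$ and gives the levels after each step.

| Step | Original system | Enlarged system |
|---|---|---|
| start | $(0,0)$ | $(\eta,\Delta_2)$ |
| $\mathsf G_1(B_1)$ | $(B_1,0)$ | $(B_1+\eta,\Delta_2)$ |
| $\mathsf X(\Delta_2)$ | $(B_1,0)$ | $(B_1+\Delta_2+\eta,0)$ |
| $\mathsf X(A/(1-\alpha))$ | $(B_1,0)$ | $(B_1'-\eta,0)$; Agent 2 loses $A$ |
| $\mathsf G_2(B_2)$ | $(B_1,B_2)$ | $(B_1'-\eta,B_2)$ |
| $\mathsf C_1(B_1)$ | $(0,B_2)$ | $(\Delta_1-\eta,B_2)$ |
| $\mathsf Y(\Delta_2)$ | $(0,B_2)$ | $(D-\eta,B_2')$ |
| $\mathsf Y(A/(1-\beta))$ | $(0,B_2)$ | $(\eta,B_2')$; Agent 2 wastes $A$ |
| $\mathsf C_2(B_2)$ | $(0,0)$ | $(\eta,\Delta_2)$ |

*Table 2: The pattern $\Gamma$.*

In the original system, each portion of $\mathsf X$ and $\mathsf Y$ passes through battery 2 without loss, because it is smaller than $B_2$. In the enlarged system, battery 1 never reaches a boundary, because each portion is smaller than $\eta$. This justifies the table.

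Both systems return to their starting levels. The original system loses nothing, and the enlarged system loses $A$ per round. Lemma 4 now proves Theorem 2.

The total deficit in one round is
$$H=B_1+B_2+2\Delta_2+\frac A{1-\alpha}+\frac A{1-\beta}.$$
By Lemma 4, the supremum in (9) is at least $H/(H-A)$. Let $\eta\to0$ and $R_\pm\to\infty$. Then $A\to D$ and $H\to B_1'+B_2'+D$, which matches the upper bound (8). ∎

### 4.3 Consequences for the agents

One might hope to remove an anomaly by renegotiating the caps after the expansion. This is not possible in general. In the next statement we display the configuration as an argument.

**Corollary 1.** *If $\Delta_1\ne\Delta_2$, then for every $N$ there is an admissible input such that*
$$\mathsf{LLR}(B';c_1,c_2)>N\cdot\mathsf{LLR}(B;c,c)\qquad\text{for all }(c_1,c_2)\in[0,c]^2.$$

*Proof.* By [4, Theorem 1] and the remark preceding it, the total loss of load rate is nonincreasing in each $c_i\in[0,c]$, for fixed capacities and a fixed admissible input. It is therefore minimized at $(c,c)$. Apply Theorem 2 to that configuration. ∎

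Next, suppose that Agent $i$ owns capacity $B_i'$, may operate any usable capacity $B_i\in(0,B_i']$, and seeks to minimize $\mathsf{LLR}_i$.

**Corollary 2.** *Let $c_1,c_2>0$.*

1. *Using the entire battery is a weakly dominant strategy.*
2. *The supremum of $\mathsf S(B)/\mathsf S(B')$, over admissible inputs and all choices $B\le B'$, is $1+\max(B_1',B_2')/(B_1'+B_2')$. For identical batteries it is $3/2$.*
3. *Given $B\le B'$, there is an admissible input with $\mathsf{LLR}_i(B')>\mathsf{LLR}_i(B)$ for both agents if and only if $\Delta_1$ and $\Delta_2$ are positive and different.*

The choice of capacity can therefore be a prisoner's dilemma.

*Proof.* The first two statements follow from Theorems 1 and 3. Necessity in the third follows from Theorem 1.

For sufficiency, let $\Delta_1>\Delta_2>0$ and $\theta=\min(\Delta_2,B_1)$. Define a pattern $\Theta$ with three steps. Agent 2 generates $B_2+\theta$ at rate $c$, then Agent 1 demands $\theta$ at rate $2c_2$, and then Agent 2 demands $B_2+\theta$ at rate $c$.

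Starting empty, the original system passes through $(\theta,B_2)$, $(0,B_2)$ and $(0,0)$, and the agents lose $(0,\theta)$. The enlarged system passes through $(0,B_2+\theta)$, $(0,B_2+\theta/2)$ and $(0,0)$, and the agents lose $(\theta/2,\theta/2)$.

Take $\Gamma$ from Table 2 and consider the pattern $\Theta^N\Gamma^{N'}$. By Lemma 3(b), the expansion changes the agents' losses per round by
$$\big(N\theta/2,\ \ N'A-N\theta/2\big),$$
up to an error of at most $4(B_1'+B_2')$ in each coordinate. Both changes are positive if we choose first $N$ and then $N'$ large. Lemma 4 completes the proof. ∎

### 4.4 Three or more agents

Consider $n$ agents, any two of which can exchange energy. We only need inputs in which one agent at a time has nonzero net generation $r_i$. Call a sharing rule *reactive* if it treats such inputs as follows.

- The agent's own battery absorbs or supplies all of $|r_i|$ whenever it can.
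- Otherwise, the other batteries jointly absorb or supply energy at rate $\min(c,|r_i|)$, for as long as any of them can. The rest is wasted or lost.
- No other transfers take place.

The division among the other batteries is arbitrary, and may change after the expansion. For $n=2$, this is the configuration $(c,c)$.

**Theorem 4.** *Let $n\ge3$, $B'\ge B$ and $B'\ne B$. There is an input driven by a finite irreducible Markov chain such that, under any reactive rules, the total lost loads satisfy $\liminf_{t\to\infty}(\ell'(t)-\ell(t))/t>0$ almost surely.*

The idea is to single out an agent with the smallest increment. The other agents can be made to act like one agent whose increment is strictly larger. The proof is in the appendix.

## 5 Case study

### 5.1 Toy example

Take $c=c_1=c_2=3$ MW and the daily profile in Table 3. The last three columns give the periodic battery levels, in MWh, at the end of each interval.

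| Hours | $(r_1,r_2)$ in MW | $B=(12,12)$ | $B=(24,12)$ | $B=(24,24)$ |
|---|---|---|---|---|
| 0–8 | $(3,0)$ | $(12,12)$ | $(24,4)$ | $(24,12)$ |
| 8–10 | $(0,-6)$ | $(12,0)$ | $(20,0)$; 4 lost | $(24,0)$ |
| 10–12 | $(0,6)$ | $(12,12)$ | $(20,12)$ | $(24,12)$ |
| 12–20 | $(-3,0)$ | $(0,0)$ | $(0,8)$ | $(0,12)$ |
| 20–22 | $(0,6)$ | $(0,12)$ | $(4,12)$; 4 wasted | $(0,24)$ |
| 22–24 | $(0,-6)$ | $(0,0)$ | $(4,0)$ | $(0,12)$ |

*Table 3: A daily profile under three choices of capacity.*

With two 12 MWh batteries, all demand is met. When Agent 1 doubles its battery, Agent 2 loses 4 MWh every day. When Agent 2 matches the increment, the loss disappears, as Theorem 1 requires.

### 5.2 Independent agents

The inputs above are correlated across the agents. The anomaly does not require this.

**Proposition 1.** *Let $c=c_1=c_2=1$, $B=(1,2)$ and $B'=(2,2)$. The ratio $\mathsf{LLR}(B')/\mathsf{LLR}(B)$ is unbounded over admissible inputs in which $r_1\in\{-1,0,1\}$ and $r_2\in\{-2,0,2\}$ are driven by independent chains.*

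*Proof.* Use the moves of Section 4.2 with $R_\pm=2$ to define three *actions*:
$$\mathrm{Up}=\mathsf C_1(1)\,\mathsf G_1(2),\qquad \mathrm{Down}=\mathsf G_1(1)\,\mathsf C_1(2),\qquad \mathrm{Pulse}=\mathsf G_2(1)\,\mathsf C_2(2)\,\mathsf G_2(1).$$

First suppose that actions occur one at a time. Up and Down alternate, starting with Up, and Pulses are inserted arbitrarily. Start both systems at $(0,1)$. Between actions, the original system is at $(0,1)$ or $(1,1)$, and it never loses load.

Let $x=\delta_1+\delta_2$. Induction over the actions shows that $x\in[0,1]$ between actions, and that the enlarged system behaves as follows.

- Up and Down preserve $x$. They end at $(2,x)$ and $(0,1+x)$, respectively.
- The first Pulse after Down ends at $(x/2,1)$, and so halves $x$.
- The first Pulse after Up loses $(1-x)/2$ and ends at $((3+x)/2,1)$.
- Further Pulses change nothing.

Each occurrence of the string Down, Pulse, Up, Pulse therefore loses at least $1/4$ in its last action.

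Now let the agents act independently. Each waits between its actions for an exponential time with integer mean $T$. Replace the duration of each move by an Erlang variable with the same mean and $T$ stages. The product of the two resulting cyclic chains is admissible.

We compare this input with the one that performs the exact actions one at a time, in order of their starting times. Actions start at rate at most $2/T$, and correcting the durations in one action needs edits of expected length $O(T^{-1/2})$. Overlapping actions can be deleted and reinserted. Two actions with durations $\tau_1,\tau_2$ overlap when the difference of their starting times lies in a window of length $\tau_1+\tau_2$. By independence, these edits have total length at most
$$T^{-2}\,\mathbb E\big[(\tau_1+\tau_2)(\tau_1+\tau_2+5)\big]=O(T^{-2})$$
per unit time, where $5$ is the exact duration of such a pair. By Lemma 3(b), the comparison changes each loss rate by $O(T^{-3/2})$.

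Down actions occur at rate $(1+o(1))/(2T)$. When both agents are idle, each is equally likely to act next. So Down is followed by Pulse, Up, Pulse with probability $1/8+o(1)$. Hence $T\,\mathsf{LLR}(B)\to0$, while $\liminf T\,\mathsf{LLR}(B')\ge1/64$. ∎

## 6 Concluding remarks

For two agents, equal increments give a guarantee on total reliability that needs no knowledge of the generation statistics. When the increments differ, (8) bounds the harm through the batteries' cycle counts, which can be measured.

Our lower bounds use constructed inputs, and we do not know how often the anomaly occurs on measured wind and solar traces. The exact worst-case ratio also remains open for independent inputs, for prescribed peak rates, and for more than two agents. Finally, it would be useful to know whether some weighted form of equal increments is safe when the batteries or the line have losses.

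## Appendix

*Existence of solutions to (1).* It suffices to consider constant $r$. If $r_1,r_2\ge0$, both levels are nondecreasing, and the velocity changes only when a battery fills. If $r_1,r_2\le0$, both are nonincreasing, and the velocity changes only when a battery empties.

Up to symmetry, the remaining case is $r=(g,-d)$ with $g,d>0$. The state moves with velocity $(g,-d)$ until it reaches the edge $b_2=0$ or the edge $b_1=B_1$. On these edges its velocities are $(g-h_1,0)$ and $(0,o_1-d)$, respectively. The inequalities $g<h_1$ and $o_1>d$ are incompatible.

- If $g<h_1$, the state follows the edges to $(0,0)$ and stays there.
- If $o_1>d$, it follows them to $(B_1,B_2)$ and stays there.
- Otherwise, it either stays where it is, or moves to $(B_1,0)$ and stays there.

In every case there are finitely many linear pieces, and they satisfy (1). ∎

*Proof of Lemma 4.* Replace each constant piece of $\Gamma$, of duration $\tau$, by $k$ consecutive states with the same net generation and mean holding time $\tau/k$. Append four states with mean holding time $1/k$, one for each pair in $\{\min r_1,\max r_1\}\times\{\min r_2,\max r_2\}$. Visiting all states cyclically defines an admissible input.

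The $j$th round of this chain differs from $\Gamma$ by insertions and deletions of some total duration $\xi_j$. An Erlang variable with $k$ stages and mean $\tau$ has standard deviation $\tau/\sqrt k$. The $\xi_j$ are therefore i.i.d. with mean at most $|\Gamma|/\sqrt k+4/k$.

By Lemma 3(b), the loss of Agent $i$ in $N$ rounds is within $B_1+B_2+5M\sum_{j\le N}\xi_j$ of $N\mu_i(\Gamma,B)$, where $M$ bounds the rates in $\Gamma$. A round has mean duration $|\Gamma|+4/k$. Apply the strong law as $N\to\infty$, and then let $k\to\infty$. The mean deficit in a round differs from that of $\Gamma$ by $O(1/k)$, which gives the claim about $\bar d$. ∎

*Proof of Theorem 4.* Let Agent $n$ have the smallest increment. Since $n\ge3$ and $\Delta\ne0$,
$$A:=\sum_{i<n}\Delta_i-\Delta_n>0.$$
Let the agents $i<n$ make their moves at rate $c$, and Agent $n$ at a large rate $R$. Choose $m$ with $\Delta_i/m<B_n$ for all $i$. A round consists of six steps:

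1. $\mathsf G_i(B_i)$ for each $i<n$;
2. $\big(\mathsf G_i(\Delta_i/m)\,\mathsf C_n(\Delta_i/m)\big)^m$ for each $i<n$;
3. $\mathsf G_n(B_n)$;
4. $\mathsf C_i(B_i)$ for each $i<n$;
5. $\big(\mathsf C_i(\Delta_i/m)\,\mathsf G_n(\Delta_i/m)\big)^m$ for each $i<n$;
6. $\mathsf C_1(1+\sum_jB_j')$, which empties all batteries.

Consider first an ideal round, which starts empty and in which the moves of Agent $n$ cause no transfers.

In the original system, only battery $n$ has room during step 2, and only battery $n$ has charge during step 5. Every portion therefore passes through it, and nothing is wasted.

In the enlarged system, each agent $i<n$ uses only its own battery in steps 1–5. Agent $n$ begins step 5 with room $\Delta_n$ and generates $\sum_{i<n}\Delta_i$, so it wastes $A$.

Now take $R=1/\epsilon$ with $\epsilon<1$. Suppose a round starts empty, and the size of each move is within $\epsilon$ of its nominal value. By induction over the finitely many moves, all levels and wasted amounts are within $O(\epsilon)$ of their ideal values after each move, uniformly over reactive rules. The induction step rests on three observations.

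- A move of Agent $n$ transfers only $O(\epsilon)$ energy.
- In a move of an agent $i<n$ in steps 1–5, either the remainder is $O(\epsilon)$, or the batteries other than $i$ and $n$ can absorb or supply only $O(\epsilon)$ of it.
- Step 6 still empties every battery.

Fix $\epsilon$ so small that the enlarged system wastes at least $A/2$ more than the original in such a round.

Give each move an Erlang duration with $k$ stages, which defines a finite cyclic chain. Call a round *good* if all move sizes in it and in the preceding round are within $\epsilon$ of nominal. A good round starts empty, so its excess waste is at least $A/2$. In any other round, the excess waste is at least $-G$, where $G$ is the energy generated in that round.

The second moment of $G$ is bounded in $k$, and the probability of a good round tends to one as $k\to\infty$. By the Cauchy–Schwarz inequality, this lower bound on the excess waste has positive mean for large $k$. The bounds for successive rounds form a stationary 1-dependent sequence, so by the strong law the excess waste grows at least linearly, almost surely. By energy balance, the excess lost load differs from the excess waste by a bounded amount. ∎
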